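# A sharp sample-size threshold for the variance bound of Shannon entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a memoryless source with $M$ states observed $N$ times, the leading term of the variance of the plug-in entropy estimator is at most $\Lambda_M/N$, where $\Lambda_M\sim(\ln^2M)/4$ is known exactly. We ask whether any estimator can keep its mean squared error below this bound for every distribution, and by how much. As $M\to\infty$, the answer changes at a sharp threshold $N_c\approx0.042\,M^2/\ln^3M$, whose constant we identify exactly. For fixed $\varepsilon>0$ and large $M$, no estimator meets the bound if $2\le N\le(1-\varepsilon)N_c$. If $N\ge(1+\varepsilon)N_c$, and also for fixed $M$ and large $N$, the bound can be beaten, and the largest possible gain is asymptotic to $2\sqrt{\Lambda_M(1+\Lambda_M)}\,N^{-3/2}$. We also determine the leading term of the unavoidable excess when $N$ is a fixed fraction of $N_c$.

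## I. Introduction

An experimental value of Shannon entropy [1] is of little use without an error bar. When a system can be recorded only once, that error bar has to come from theory, and it should hold whichever distribution generated the data [2].

The reference setting is a source that visits $M\ge2$ states independently, with unknown probabilities $s_i$ and entropy $H=-\sum_is_i\ln s_i$. Basharin [3] and Harris [4] showed that, after $N$ steps, the leading term of the variance of the plug-in estimator is $\Lambda_0/N$, where
$$\Lambda_0=\sum_{i=1}^Ms_i(\ln s_i+H)^2 .$$
Ricci, Perinelli and Castelluzzo [5] determined the maximum $\Lambda_M\equiv\Lambda_{0,\max}(M)$ of this variance parameter and the curvature at the maximum. Neglecting higher orders, they proposed $\sqrt{\Lambda_M/N}$ as a distribution-free error bar. The same maximum had been found by Reeb and Wolf [6], who applied it to heat capacity.

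To see how far this error bar can be improved, bias has to be counted too, since a constant estimator has no variance. We therefore study the minimax error
$$R(N,M)\equiv\inf_{\widehat T}\ \sup_{\{s_i\}}\ \mathrm E\,(\widehat T-H)^2 ,$$
where $\widehat T$ ranges over all estimators and $M$ is known. The plug-in estimator itself misses the bound: for fixed $M$, its error at a maximum of $\Lambda_0$ is $\Lambda_M/N+(M^2-1)/(4N^2)+O(N^{-3})$ [4,7].

Classical efficiency theory gives $R\sim\Lambda_M/N$ for fixed $M$ [8] (see Ref. [9] for efficiency on infinite alphabets). For growing $M$, Wu and Yang [10] and Jiao *et al.* [11] showed that $R$ is within constant factors of
$$\frac{\ln^2M}{N}+\Big(\frac{M}{N\ln M}\Big)^2 \tag{1}$$
if $N\gtrsim M/\ln M$, and is bounded away from zero otherwise. These results leave the sign of $R-\Lambda_M/N$ open. Balancing the two terms of Eq. (1) suggests a change at $N$ of order $M^2/\ln^4M$. We find that the change occurs a factor $\ln M$ later, in a region where $R\sim\Lambda_M/N$ on both sides. No first-order formula for $R$ could therefore locate it.

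In the present work we determine the next term of $R$. Let $\mathcal E_K(f;I)$ be the error of best uniform approximation of $f$ on $I$ by polynomials of degree at most $K$. By a theorem of Ibragimov [12] (see also Ref. [11]), the limit
$$\beta\equiv\lim_{K\to\infty}K^2\,\mathcal E_K(x\ln x;[0,1]) \tag{2}$$
exists and is finite and positive. We define
$$\Phi(\rho)\equiv\max_{0\le\theta<1}\Big[\beta^2\rho\,\theta^2+\tfrac12\ln(1-\theta)\Big],\qquad \rho_c\equiv\min_{0<\theta<1}\frac{-\ln(1-\theta)}{2\beta^2\theta^2}, \tag{3}$$
so that $\Phi$ is continuous, and positive exactly when $\rho>\rho_c$.

Let $N\to\infty$ with $M^2/(N\ln^3M)\to\rho<\infty$. We show that, if $\rho<\rho_c$, then $R$ lies below $\Lambda_M/N$ by asymptotically $2\sqrt{\Lambda_M(1+\Lambda_M)}\,N^{-3/2}$. If $\rho>\rho_c$, it lies above by asymptotically $\Phi(\rho)(\ln M)/N$.

The transition comes from a competition for states. Making a fraction $\theta$ of them barely visible forces a bias on every estimator, which gives the first term in $\Phi$. Those states are then missing from the uniform background that maximizes $\Lambda_0$, which gives the second.

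Several of our tools are borrowed. Polynomial approximation and moment matching were applied to entropy in Refs. [10,11]. Shrinkage by a relative amount of order $N^{-1/2}$ goes back to Hodges and Lehmann [13], its truncation to Efron and Morris [14], and second-order minimax theory to Levit [15].

Section II quantifies how $\Lambda_0$ decreases away from its maxima. Lower bounds on $R$ are derived in Sec. III and matching estimators in Sec. IV. Section V combines them, and Sec. VI contains final remarks. Two auxiliary constructions are proved in the Appendix.

## II. The variance parameter $\Lambda_0$ away from its maxima

### A. A summary on the maxima and on the asymptotic regime

We write
$$L\equiv\ln M,\qquad \rho_N\equiv\frac{M^2}{NL^3},\qquad \Delta\equiv\Lambda_M-\Lambda_0 .$$
An *outlier distribution* has one entry $p\ge1/M$ and $M-1$ equal entries. According to Refs. [5,6], $\Lambda_0$ is maximized by the outlier distribution with $p=(1+\tilde v)/2$, where $\tilde v$ is the positive root of
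$$\tilde v\,\big[\ln(M-1)+2\operatorname{artanh}\tilde v\big]=2,\qquad\text{and}\qquad\Lambda_M=\tilde v^{-2}-1 .$$
The root decreases with $M$, is less than $0.84$, and satisfies $\tilde v\sim2/L$. Thus $\Lambda_M$ is increasing and of order $L^2$. We call $H_*$ the entropy of the maximizer, and set
$$\kappa\equiv(1-\tilde v^2)^{-1/2}=\sqrt{1+1/\Lambda_M}\in(1,2).$$

Unless otherwise specified, limits refer to a sequence of pairs $(N,M)$ with $N\to\infty$ and $\rho_N\to\rho<\infty$. In particular, $M\le N^{1/2+o(1)}$. By passing to subsequences, it suffices to treat two cases: $M$ fixed (so that $\rho=0$) and $M\to\infty$.

All error terms are uniform in $\{s_i\}$, and $C$ denotes a constant that can change from line to line. The mean squared error of an estimator is continuous on the simplex, so we may assume $s_i>0$ when bounding it from above.

### B. Distributions having a given entropy

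We first show that, at fixed $H$, an outlier distribution maximizes $\Lambda_0$.

Consider a maximizer of $\sum_is_i\ln^2s_i$ on a level set of $H$, which is compact. If its nonzero entries are equal, then $\Lambda_0=0$ on the whole level set and there is nothing to prove. Otherwise two nonzero entries differ. By the implicit function theorem, they can be adjusted to restore normalization and entropy after any small change of the others. Hence no entry vanishes: raising it to $\delta$ would gain $\delta\ln^2\delta$, while the adjustment would cost $O(\delta|\ln\delta|)$.

By the Lagrange rule, all entries are then roots of $F'$, where $F(s)=s\ln^2s+c_1s\ln s+c_2s$. Because $F'$ is a monic quadratic in $\ln s$, the entries take exactly two values, and $F''>0$ at the larger one. If that value occurred twice, the direction $(+1,-1)$ on those two entries would be tangent to both constraints and have a positive second variation. It therefore occurs once, as claimed.

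We parametrize the outlier distributions by $p=(1+\sin\varphi)/2$, and set
$$D\equiv\ln\frac{(M-1)p}{1-p}=\ln(M-1)+2\operatorname{artanh}\sin\varphi\ge0 .$$
Then
$$w\equiv\sqrt{\Lambda_0}=\tfrac12D\cos\varphi=-\frac{dH}{d\varphi},\qquad \frac{dw}{d\varphi}=1-\tfrac12D\sin\varphi. \tag{4}$$
Thus $w$ increases up to $\varphi_0=\arcsin\tilde v$ and decreases afterwards. For $t\equiv\varphi-\varphi_0\in[-\frac14,\frac14]$, a range in which $1/M<p<1$, one has
$$\begin{aligned}\frac{w}{\sqrt{\Lambda_M}}&=\frac{\cos\varphi}{\cos\varphi_0}\Big[1+\sin\varphi_0\,\big(\operatorname{artanh}\sin\varphi-\operatorname{artanh}\sin\varphi_0\big)\Big]\\&=1-\tfrac12\kappa^2t^2+c_3t^3+O(t^4).\end{aligned} \tag{5}$$
The first line is a smooth function of $(\varphi_0,t)\in[0,1]\times[-\frac14,\frac14]$. Both $c_3$ and the remainder are therefore bounded uniformly in $M$.

Along this curve it follows that
$$H_*-H=\sqrt{\Lambda_M}\,t\,[1+O(t^2)],\qquad \Delta=\Lambda_M\kappa^2t^2\,[1+O(t)].$$
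For small $r$, the condition $|H-H_*|\le r$ implies $t=O(r)$, and $\Delta$ keeps growing outside this range. Consequently, for every $M$, every distribution, and every $r>0$ below an absolute constant,
$$\Delta\ge(1-Cr)\,\kappa^2\min\{r,|H-H_*|\}^2 . \tag{6}$$

### C. Distributions having rare states

Let $x_i\equiv Ns_i$. We call a state *rare* if $x_i\le\ln^7N$, and denote the number of rare states by $m=\theta M$. Their total probability $\mu$ tends to zero. For $|c|\le2\ln N$,
$$\sum_{i\ \mathrm{rare}}s_i(\ln s_i+c)^2\le\frac{Cm\ln^9N}{N}=o(1)\,\theta. \tag{7}$$

Let $H'$ be the entropy of the distribution conditioned on the other $M-m$ states. The inequality $\Lambda_0\le\sum_is_i(\ln s_i+c)^2$ holds for every $c$. Choosing $c=H'-\ln(1-\mu)$ gives
$$\Lambda_0\le\Lambda_{M-m}+o(1)\,\theta,$$
where $\Lambda_1=0$.

Now let $M\to\infty$. Since $\Lambda_M=\max_pp(1-p)D^2$, its derivative with respect to $\ln(M-1)$ is the value of $2p(1-p)D$ at the maximum, namely $(1-\tilde v^2)/\tilde v\sim L/2$. Integration yields
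$$\Lambda_M-\Lambda_{M-m}=[1+o(1)]\,\frac L2\,|\ln(1-m/M)|, \tag{8}$$
uniformly for $m/M$ bounded away from 1.

Fix $a\in(0,1)$. Using the monotonicity of $\Lambda_M$ and $\min\{\theta,a\}\ge a\theta$, we conclude that, as $M\to\infty$, every distribution satisfies
$$\Delta\ge[1-o(1)]\,\frac L2\,|\ln(1-a\theta)| . \tag{9}$$

## III. Lower bounds on the minimax error

### A. Uncertainty on the outlier

We use the van Trees inequality [16]. Suppose that the data have constant Fisher information $N$ about $t$, and that $t$ has a continuously differentiable prior density that vanishes at the ends of its interval and has Fisher information $J$. The prior-averaged squared error of any estimator of $H(t)$ is then at least $[\mathrm E\,dH/dt]^2/(N+J)$.

On the outlier curve the Fisher information is $N(dp/d\varphi)^2/[p(1-p)]=N$. We take the prior proportional to $(1-16t^2)^\alpha$ on $[-\frac14,\frac14]$, with $\alpha=2+\kappa\sqrt N/32$. Beta integrals give $\mathrm Et^3=0$, $\mathrm Et^4=O(1/N)$, and
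$$\mathrm Et^2=\frac1{16(2\alpha+3)}\le\frac1{\kappa\sqrt N},\qquad J=\frac{16\alpha(2\alpha+1)}{\alpha-1}=\kappa\sqrt N+O(1).$$
By Eqs. (4) and (5), there is an absolute constant $C$ such that, for all $N\ge1$ and $M\ge2$,
$$R\ge\frac{\Lambda_M}{N}\Big(1-\frac{2\kappa}{\sqrt N}-\frac CN\Big). \tag{10}$$

The same bound on the averaged error holds if the counts are independent Poisson variables with means $Ns_i$, because the Fisher information is unchanged.

### B. Uncertainty on the rare states

In this subsection we assume only that $M\to\infty$ and $N=M^{2+o(1)}$.

Fix $a>1$. In the Appendix we construct two probability measures $\nu_\pm$ on $[0,4L^7]$ that have equal means and satisfy
$$d\equiv\frac12\int x\ln x\,(\nu_+-\nu_-)(dx)=\frac{\beta/a+o(1)}{L}, \tag{11}$$
$$\sum_{k\ge0}\Big(\sqrt{q_+(k)}-\sqrt{q_-(k)}\Big)^2\le M^{-a+o(1)}. \tag{12}$$
Here $q_\pm$ is the law of a Poisson count whose mean is drawn from $\nu_\pm$.

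Fix $\theta\in(0,1)$, and set $m=\lfloor\theta M\rfloor$ and $n=N+N^{2/3}$. We split the states into two independent groups, in which the counts are independent Poisson variables given their means.

- The first $M-m$ means are $n$ times an outlier distribution on $M-m$ states, of entropy $H_0(t)$. The parameter $t$ has the prior of Sec. III A for the pair $(n,M-m)$.
- For the other $m$ states we draw a fair sign $\omega$, and then independent means $x_i$ from $\nu_\omega$.

Let $U=\sum x_i$ and $V=\sum x_i\ln x_i$, where the sums run over the second group. Normalizing all $M$ means gives a distribution with entropy
$$\begin{aligned}H&=\ln\Big(1+\frac Un\Big)+\frac{nH_0+U\ln n-V}{n+U}\\&=H_0-\frac Vn+\frac Un(1+\ln n-H_0)+O(N^{-1+o(1)}),\end{aligned}$$
because $U,|V|\le N^{1/2+o(1)}$. Given $\omega$, the standard deviations of $U$ and $V$ are at most $N^{1/4+o(1)}$. The conditional mean $\bar U$ of $U$ does not depend on $\omega$. Hence
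$$H=\text{const}+\Big(1-\frac{\bar U}n\Big)H_0(t)-\omega\,\frac{md}n+\xi,\qquad \mathrm E\xi^2\le N^{-3/2+o(1)}. \tag{13}$$

The variables $t$ and $\omega$ remain independent given the counts, so their contributions to the posterior variance add. The contribution of $t$ is bounded in Sec. III A.

With regard to $\omega$, the squared Hellinger distance in Eq. (12) is subadditive under products, and $mM^{-a+o(1)}\to0$. The total variation distance between the two laws of the second group therefore tends to zero. This distance equals the expected absolute value of the posterior mean of $\omega$, so the expected posterior variance of $\omega$ tends to 1.

Consequently, $N$ times the least averaged squared error in estimating $H-\xi$ is at least
$$\Lambda_{M-m}+[1-o(1)]\,\frac{m^2d^2}{N}-o(1).$$
This quantity is $N^{o(1)}$. By the triangle inequality, restoring $\xi$ lowers the bound by only $o(1)$.

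It remains to return to samples of fixed size. The total count is at least $N$ except with probability $O(e^{-N^{1/3}/4})$. On that event, the first $N$ visits in a random order form an independent sample from the normalized distribution. Any estimator for $N$ steps, truncated to $[0,L]$, can thus be used in the Poisson model at an extra cost $o(1/N)$. Equations (8) and (11) now give
$$NR\ge\Lambda_M+L\Big\{[1-o(1)]\,\frac{\beta^2\rho_N\theta^2}{a^2}+\frac12\ln(1-\theta)-o(1)\Big\}. \tag{14}$$

## IV. Estimators attaining the lower bounds

### A. A corrected estimator and its bias

Throughout this section $a\in(0,1)$ is fixed. Let $B(x)\equiv x\int_x^\infty e^{-y}\,dy/y$, so that $0\le B(x)\le e^{-x}$. For $M\to\infty$, the Appendix provides a sequence $h(k)$ such that
$$h(k)=0\quad\text{for }k>L^6,\qquad A\equiv1+\max_kh(k)^2\le M^{a+o(1)}, \tag{15}$$
$$\sup_{x\ge0}\Big|\sum_{k\ge0}h(k)\frac{e^{-x}x^k}{k!}-B(x)\Big|\le\frac{\beta/a+o(1)}{L}. \tag{16}$$
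For fixed $M$ we set $h=0$ and $A=1$.

Let $\widehat j_i$ be the number of visits to state $i$ and $\psi$ the digamma function. With the convention $0\cdot\psi(0)=0$, we define
$$\widehat H_1\equiv\frac1N\sum_{i=1}^M\Big\{\widehat j_i\big[\psi(N)-\psi(\widehat j_i)\big]+h(\widehat j_i)\Big\}.$$
For $h=0$ this is Zhang's estimator [17], in the form given by Schürmann [18].

Let $j_i'$ be the count after $N-1$ steps. Averaging the identity
$$\psi(N)-\psi(k+1)=\int_0^1\frac{(1-y)^k-(1-y)^{N-1}}{y}\,dy$$
over $k=j_i'$ gives
$$\mathrm E\big[\psi(N)-\psi(j_i'+1)\big]=-\ln s_i-\frac{B_N(x_i)}{x_i},\qquad B_N(x)\equiv x\int_x^N\Big(1-\frac yN\Big)^{N-1}\frac{dy}y . \tag{17}$$
Since $x/y\le1$ in the integrals, we have $0\le B_N(x)\le e^{-x}$ and
$$|B_N-B|\le\int_0^\infty\big|(1-y/N)_+^{N-1}-e^{-y}\big|\,dy=O(1/N).$$
Using $\mathrm E[\widehat j_if(\widehat j_i)]=x_i\,\mathrm Ef(j_i'+1)$, the bias is
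$$b\equiv\mathrm E\widehat H_1-H=\frac1N\sum_i\big[\mathrm Eh(\widehat j_i)-B_N(x_i)\big].$$

For fixed $M$ it follows that $|b|\le M/N$.

For $M\to\infty$, each term of the sum whose state is not rare is $O(N^{-10})$, by Eq. (15) and the Chernoff bound. For a rare state, the binomial and Poisson laws differ by at most $x_i^2/N$ in total variation. Exchanging them changes $\mathrm Eh$ by $o(1/L)$, and Eq. (16) then applies. We obtain
$$\sqrt N\,|b|\le\Big[\frac{\beta\sqrt\rho}{a}+o(1)\Big]\theta\sqrt L+O(N^{-2}). \tag{18}$$

### B. Variance of the corrected estimator

We write $\widehat H_1=S+W$, where $S\equiv-N^{-1}\sum_i\widehat j_i\ln s_i$ has mean $H$ and variance $\Lambda_0/N$. Then $N(W+1)=\sum_iG_i(\widehat j_i)$, with
$$G_i(k)\equiv k\,[\psi(N)-\psi(k)+\ln s_i+1]+h(k).$$
Setting $\nabla f(k)\equiv f(k+1)-f(k)$, one has $\nabla G_i=e_i+\nabla h$, where
$$e_i(k)=\psi(N)-\psi(k+1)+\ln s_i+\delta_{k,0}.$$

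Deleting the last step in the Efron–Stein inequality [19], and conditioning on that step in the covariance, gives
$$N\operatorname{Var}W\le\sum_is_i\,\mathrm E\big[\nabla G_i(j_i')^2\big], \tag{19}$$
$$N\operatorname{Cov}(S,W)=-\sum_is_i(\ln s_i+H)\,\mathrm E\nabla G_i(j_i'). \tag{20}$$

From $0\le\ln k-\psi(k)\le1/k$ we get, for $k<N$,
$$|e_i(k)|\le\Big|\ln\frac{k+1}{x_i}\Big|+\frac2{k+1}.$$
Moreover, $\mathrm E(j_i'+1)\le x_i+1$ and $\mathrm E(j_i'+1)^{-1}\le1/x_i$. The inequality $\ln^2y\le y-2+1/y$ then yields $x_i\,\mathrm E\ln^2[(j_i'+1)/x_i]\le1$, and hence $x_i\,\mathrm Ee_i(j_i')^2\le9$.

The quantity $x_i\,\mathrm E[\nabla h(j_i')^2]$ is at most $4A\ln^7N$ for a rare state, and is $O(N^{-10})$ otherwise. Equation (19) thus becomes
$$N\operatorname{Var}W\le\frac{18M}N+\frac{8mA\ln^7N}{N}+O(N^{-2}).$$

In Eq. (20), a state that is not rare has $\mathrm E\nabla G_i=O(N^{-10})$, by Eq. (17). On the rare states we use the Cauchy–Schwarz inequality, Eq. (7) with $c=H$, and the second moments just bounded. This gives
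$$N|\operatorname{Cov}(S,W)|\le\frac{CmA\ln^8N}{N}+O(N^{-2}).$$

For fixed $M$, all these terms are $o(N^{-1/2})$. For $M\to\infty$, the condition $a<1$ gives $MA\ln^8N/N\to0$. The terms containing $m$ are then $o(1)\,\theta$, and thus $o(1)\,\Delta$ by Eq. (9). In addition,
$$M/N=O\big(L^{3/2}/\sqrt N\big)=o\big(\Lambda_M/\sqrt N\big).$$
In both cases we conclude that
$$N\operatorname{Var}W\to0,\qquad N\operatorname{Var}\widehat H_1\le\Lambda_M-[1-o(1)]\Delta+o\big(\Lambda_M/\sqrt N\big). \tag{21}$$

For $M\to\infty$, we combine Eqs. (9), (18), (21) and maximize over $a\theta$. The result is
$$NR\le\Lambda_M+L\,\Phi(\rho/a^4)+o(L). \tag{22}$$

### C. Shrinkage toward the entropy of the maxima

Let now $\rho<\rho_c$, and take $a$ so close to 1 that $a'\equiv\sqrt{\rho/(a^4\rho_c)}<1$. We set
$$r=\frac1{\ln N},\qquad\eta=\frac{a\kappa}{\sqrt N},\qquad\chi(y)=\max\{-r,\min\{y,r\}\},$$
and define
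$$\widehat H_2\equiv\widehat H_1-\eta\,\chi(\widehat H_1-H_*).$$

Let $u=H-H_*$, $Z=\widehat H_1-H$, and $Y=\chi(u+Z)-\chi(u)$. Note that $ZY\ge0$. Expanding the square gives
$$\begin{aligned}\mathrm E(\widehat H_2-H)^2={}&\operatorname{Var}\widehat H_1+[b-\eta\chi(u)]^2-2\eta\,\mathrm E(ZY)\\&+\eta^2\,\mathrm E\big[\chi(u+Z)^2-\chi(u)^2\big].\end{aligned}$$
The last term is at most $2r\eta^2\,\mathrm E|Z|=o(\Lambda_MN^{-3/2})$, because $N\mathrm EZ^2=O(\Lambda_M)$.

We claim that the deficit $\Delta$ pays for the whole bias: for some constant $c>0$,
$$N[b-\eta\chi(u)]^2\le(1-2c)\Delta+o(N^{-1/2}). \tag{23}$$
Indeed, Eq. (6) gives
$$\sqrt N\,\eta|\chi(u)|\le\min\big\{[a+o(1)]\sqrt\Delta,\ 2r\big\}.$$
For fixed $M$, this bound and $|b|\le M/N$ prove the claim. For $M\to\infty$, Eqs. (9), (18) and the definition of $\rho_c$ give
$$\sqrt N\,|b|\le\min\big\{[a'+o(1)]\sqrt\Delta,\ C\Delta/\sqrt L\big\}+O(N^{-2}).$$
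If $\Delta>1$, the first minimum is $o(1)\sqrt\Delta$. If $\Delta\le1$, the second one is. Their sum is therefore at most $[\max\{a,a'\}+o(1)]\sqrt\Delta$, which proves Eq. (23).

Together with Eq. (21), this yields
$$N\,\mathrm E(\widehat H_2-H)^2\le\Lambda_M-c\Delta-2\eta N\,\mathrm E(ZY)+o\big(\Lambda_M/\sqrt N\big). \tag{24}$$

If $\Delta\ge r^2/8$, the term $c\Delta$ alone eventually exceeds $2\eta\Lambda_M$.

If $\Delta<r^2/8$, Eq. (6) gives $|u|\le r/2$, so that $ZY\ge\min\{|Z|,r/2\}^2$. In this case $Nb^2\to0$, and thus $N\mathrm EW^2\to0$. Splitting the sum at $s_i=M^{-2}$ shows that $\sum_is_i\ln^4s_i=O(L^4)$, whence $\mathrm E(S-H)^4=O(L^4/N^2)$. Therefore
$$N\,\mathrm E\min\{|S-H|,r/2\}^2\ge\Lambda_0-\frac{4N}{r^2}\,\mathrm E(S-H)^4=\Lambda_M-o(1).$$
Since $Z=S-H+W$, the triangle inequality gives $N\mathrm E(ZY)\ge[1-o(1)]\Lambda_M$.

In both cases Eq. (24) leads to the same bound, so that
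$$NR\le\Lambda_M-[2a-o(1)]\,\frac{\kappa\Lambda_M}{\sqrt N}. \tag{25}$$

## V. Minimax error and related threshold

We now let $a\to1$. Equation (25) then matches Eq. (10), with $\kappa\Lambda_M=\sqrt{\Lambda_M(1+\Lambda_M)}$. Equation (22) matches Eq. (14) once the latter is maximized over $\theta$. This proves the main result.

**Theorem.** *Let $N\to\infty$ and $M^2/(N\ln^3M)\to\rho<\infty$, where $M\ge2$ may be fixed or vary with $N$. Then*
$$R(N,M)-\frac{\Lambda_M}N=\begin{cases}-[2+o(1)]\,\dfrac{\sqrt{\Lambda_M(1+\Lambda_M)}}{N^{3/2}}&\text{if }\rho<\rho_c,\\[3mm] [\Phi(\rho)+o(1)]\,\dfrac{\ln M}{N}&\text{if }\rho\ge\rho_c.\end{cases}$$

We next determine the sign of this difference for all sample sizes outside a window around
$$N_c\equiv\frac{M^2}{\rho_c\ln^3M}.$$
Fix $\varepsilon\in(0,1)$, let $M$ be large, and let $\theta_c$ attain the minimum in Eq. (3). There are four ranges.

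1. For $N\ge(1+\varepsilon)N_c$ one has $NR<\Lambda_M$. Otherwise a subsequence of counterexamples with convergent $\rho_N$ would contradict the theorem.
2. For $M^2/L^5\le N\le(1-\varepsilon)N_c$, Eq. (14) with $\theta=\theta_c$ and $1<a^2<1/(1-\varepsilon)$ gives $NR>\Lambda_M$.
3. For $L^3\le N<M^2/L^5$, the lower bound of Ref. [10] recalled in Eq. (1) gives $NR\ge C^{-1}\min\{N,\rho_NL\}\ge L^3/C>\Lambda_M$.
4. For $2\le N<L^3$, compare the uniform distribution on all states with the uniform distribution on a random set of $\lceil L^7\rceil$ states. In both cases no state is repeated with probability $1-o(1)$, and on that event the samples have the same law. The entropies differ by $[1-o(1)]L$. Hence $R\ge[1-o(1)]L^2/4$, and $NR\ge[2-o(1)]\Lambda_M$.

**Corollary.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $M$, the following holds. If $N\ge(1+\varepsilon)N_c$, some estimator has root-mean-square error less than $\sqrt{\Lambda_M/N}$ for every distribution on $M$ states. If $2\le N\le(1-\varepsilon)N_c$, every estimator exceeds this value for some distribution.*

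The value $N=1$ has to be excluded, because the constant $L/2$ has squared error at most $L^2/4$, which is below $\Lambda_M$ for large $M$ [6].

With regard to numerical values, $\theta_c\cong0.715$ and $2\beta^2\rho_c\cong2.455$. The estimate $\beta\approx0.227$ of Ref. [11], on which no proof depends, gives $\rho_c\approx24$ and $N_c\approx0.042\,M^2/\ln^3M$. For the support sizes $M=3$ and $M=5$ considered in Ref. [5], the theorem gives, as $N\to\infty$,
$$R(N,3)\cong\frac{0.762}N-\frac{2.32}{N^{3/2}},\qquad R(N,5)\cong\frac{1.246}N-\frac{3.35}{N^{3/2}}.$$

## VI. Conclusions

For memoryless sources with a known number of states, the error bar $\sqrt{\Lambda_M/N}$ of Ref. [5] can be improved only slightly in the worst case. By Eq. (10), no estimator shortens it by a fraction greater than $\kappa/\sqrt N+O(1/N)$, where $\kappa$ is set by the curvature of $\Lambda_0$ at its maxima. The fraction $\kappa/\sqrt N$ is asymptotically attained for fixed $M$, and for large $M$ whenever $N\ge(1+\varepsilon)N_c$.

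For large $M$ and $2\le N\le(1-\varepsilon)N_c$, the error bar cannot be guaranteed at all. The change resembles a first-order phase transition: at $\rho_c$, the fraction of rare states that maximizes $\Phi$ in Eq. (3) jumps from zero to about $0.715$.

We have not determined the width of the transition window. The relative corrections in our estimates decay only logarithmically in $M$, so the value of $N_c$ should not be read as a prescription for small alphabets.

## Appendix: Proof of Eqs. (11), (12), (15), (16)

The two constructions follow the approach of Refs. [10,11], with the constants tracked. For related complex-analytic bounds, see Ref. [20].

Fix $a>0$, let $M\to\infty$, and set $\lambda=L^7$ and $K=\lceil\sqrt a\,L^4\rceil$. Then $K^2/\lambda=aL+o(1)$. Rescaling Eq. (2) gives
$$\mathcal E_K(x\ln x;[0,\lambda])=\lambda\,\mathcal E_K(x\ln x;[0,1])=\frac{\beta/a+o(1)}L. \tag{A1}$$

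Let $g$ be an entire function with
$$|g(x)|\le(1+|x|)^2\,e^{|x|-\operatorname{Re}x}. \tag{A2}$$
On the ellipse $x=\frac\lambda2[1-\cos(y+i\tau)]$, with $y$ real, one has
$$|x|-\operatorname{Re}x=\tfrac\lambda2(\cosh\tau-1)(1+\cos y)\le\lambda(\cosh\tau-1).$$
Bernstein's theorem [21] bounds $\mathcal E_K(g;[0,\lambda])$ by $2e^{-K\tau}/(e^\tau-1)$ times the maximum of $|g|$ on this ellipse. For $\tau=K/\lambda$ we have $\lambda(\cosh\tau-1)-K\tau=-aL/2+o(1)$, and the other factors are bounded by powers of $L$. Hence, uniformly in $g$,
$$\mathcal E_K(g;[0,\lambda])\le M^{-a/2+o(1)}. \tag{A3}$$

### 1. The measures $\nu_\pm$

By the duality between best approximation and moment matching [10], there are probability measures $\nu^0_\pm$ on $[0,\lambda]$ with equal moments up to order $K$ and
$$\int x\ln x\,(\nu^0_+-\nu^0_-)(dx)=2\,\mathcal E_K(x\ln x;[0,\lambda]).$$
Let $q^0_\pm$ be their Poisson mixtures. If $|f(k)|\le1$, the function $g(x)=e^{-x}\sum_kf(k)x^k/k!$ satisfies Eq. (A2). Moment matching and Eq. (A3) therefore give
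$$\sum_k|q^0_+(k)-q^0_-(k)|\le M^{-a/2+o(1)}.$$

We define $\nu_\pm$ as the mixture of $\nu^0_\pm$, with weight $1-1/L$, and the uniform measure on $[0,4\lambda]$, with weight $1/L$. The means still agree, and Eq. (11) follows from Eq. (A1).

For $k\le2\lambda$, Markov's inequality gives $\int_0^{4\lambda}e^{-x}x^k\,dx/k!\ge1/4$. Thus $q_\pm(k)\ge1/(16\lambda L)$, and these values of $k$ contribute to Eq. (12) at most
$$16\lambda L\sum_k\big[q_+(k)-q_-(k)\big]^2\le M^{-a+o(1)}.$$
The other values contribute at most $\sum_{k>2\lambda}|q^0_+(k)-q^0_-(k)|\le2e^{-\lambda/3}$. This proves Eq. (12).

### 2. The sequence $h$

With $\gamma_E$ denoting Euler's constant,
$$B(x)+x\ln x=x\int_0^1\frac{1-e^{-xy}}y\,dy-\gamma_Ex .$$
The right-hand side is entire and satisfies Eq. (A2). By Eqs. (A1) and (A3), there is a real polynomial $Q$ of degree at most $K$ with $|Q-B|\le[\beta/a+o(1)]/L$ on $[0,\lambda]$. In particular, $|Q|\le2$ there.

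The function $Q(\lambda\sin^2\zeta)$ is a trigonometric polynomial of degree at most $2K$, so it is bounded by $2e^{2K|\operatorname{Im}\zeta|}$. Set $z=\sqrt\lambda\sin\zeta$ and $\sigma=2K/\sqrt\lambda\sim2\sqrt{aL}$. We use $|\operatorname{Im}\zeta|\le|\sin\zeta|$ in general, and $|\arcsin'|\le1+o(1)$ on the disk of radius $L^{-1/2}$. This gives
$$|Q(z^2)|\le\begin{cases}2e^{[1+o(1)]\sigma|\operatorname{Im}z|}&\text{if }|z|^2\le L^6,\\[1mm] 2e^{\sigma|z|}\le2e^{|z|^2/(2L^2)}&\text{if }|z|^2>L^6.\end{cases} \tag{A4}$$

Let $h_0(k)$ be the $k$-th derivative at the origin of $Q(x)\,e^{(1-L^{-2})x}$. Then
$$\sum_kh_0(k)\frac{e^{-x}x^k}{k!}=Q(x)\,e^{-x/L^2}.$$
On $[0,\lambda]$ this function differs from $B$ by at most $|Q-B|+xB(x)/L^2$. Beyond $\lambda$, both functions are $o(1/L)$, by Eq. (A4) and $B\le e^{-x}$. Thus $h_0$ satisfies Eq. (16).

For $k\ge1$ we apply Cauchy's estimate on the circle $|x|=k$. Writing $x=z^2$, one has $\operatorname{Re}x=k-2(\operatorname{Im}z)^2$ on this circle. Together with $k!\le e\sqrt k\,(k/e)^k$, this yields
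$$|h_0(k)|\le e\sqrt k\,e^{-k/L^2}\max_{|z|^2=k}|Q(z^2)|\,e^{-2(1-L^{-2})(\operatorname{Im}z)^2}.$$

For $1\le k\le L^6$, inserting Eq. (A4) and maximizing over $\operatorname{Im}z$ gives
$$|h_0(k)|\le2eL^3\,e^{[1+o(1)]\sigma^2/8}=M^{a/2+o(1)}.$$
Also, $|h_0(0)|\le2$. For $k>L^6$, the same estimate gives $|h_0(k)|\le2e\sqrt k\,e^{-k/(2L^2)}\le1/M$.

We finally set $h(k)=h_0(k)$ for $k\le L^6$ and $h(k)=0$ otherwise. The truncation changes every Poisson average by at most $1/M$, so Eqs. (15) and (16) both hold.
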